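# On the Price of Exact Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sum-product networks (SPNs) pay for exact marginals with structural constraints, which exclude many distributions whose marginals are easy to approximate. We ask whether exactness itself forces this loss. For continuous variables, each either observed or missing, it does not. First, we show that if the conditionals of a distribution can be approximated by polynomial-size branching programs, then its dequantization is close in total variation to a density with exact polynomial-time marginals. Second, we apply this to loopy Markov networks. For the hard-core model, such densities can be constructed on all bounded-degree graphs below the uniqueness threshold, and cannot above it unless NP = RP. Third, these densities have polynomial-size valid SPNs with real weights, whereas complete and decomposable SPNs with nonnegative weights need size $2^{\Omega(n)}$ even for a rough approximation.

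## 1 INTRODUCTION

An SPN is called valid if one evaluation of the network returns any desired marginal [Poon and Domingos, 2011]. Peharz et al. [2015] examined the standard ways of ensuring validity. They proved that normalizing the weights locally costs nothing, that consistency gains at most a polynomial factor over decomposability, and that the inference procedures extend to continuous variables. These results compare sufficient conditions with one another. They leave a more basic question open: how much modeling power is lost by demanding exact marginals at all?

The familiar exactly tractable models rest on decomposability or on special algebra, as with Gaussians, determinants and linear codes. A weakly coupled Markov network on an expander has neither. Its marginals can be approximated efficiently, but are #P-hard to compute in general. The approximations also do not define a model, because answers to different queries need not come from a common joint distribution. One might therefore expect every exactly tractable model to be far from such a network. We show that this expectation is wrong.

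Our first contribution is a general conversion of approximate inference into exact inference (Theorem 1 and Corollary 1). It takes a rule that approximates single-variable conditionals and is computed by small branching programs. It returns one density, close to the target, all of whose marginals can be evaluated exactly in deterministic worst-case polynomial time. No graph structure is assumed.

Our second contribution determines how far exact tractability reaches in a standard family of Markov networks (Theorem 2). For the hard-core model, the boundary is the uniqueness threshold, which is also the boundary for approximate inference. Treewidth plays no role.

Our third contribution is the consequence for SPNs (Proposition 1 and Theorem 3). Valid networks with real weights approximate these Markov networks at polynomial size. The generalized SPNs of Peharz et al. need exponential size, even when their leaves are arbitrary densities over two thirds of the variables.

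The idea is to hide, with small probability, a copy of the complete state in the low-order digits of the variables. The chance that a given set of observed variables can read this copy is tuned to the error of the approximate rule. When the copy is readable, it identifies a single term of the sum over the missing variables. When it is not, that sum has been reweighted into one that collapses to a product.

The scope of the result is as follows. Evidence is a partial instantiation, as in Poon and Domingos [2011]; integrals over intervals are not covered. Discrete data must be dequantized. The densities have narrow spikes and the polynomials are large, so we make no practical claim.

We write $[n]=\{1,\dots,n\}$. Discrete variables $Y_1,\dots,Y_n$ take values in $\{0,\dots,K-1\}$, where $K\ge2$ is a power of two. Continuous variables $X_1,\dots,X_n$ take values in $[0,K)$. The restriction of $\mathbf y$ to $A\subseteq[n]$ is $\mathbf y_A$, and $P(\mathbf y_A)$ is the corresponding marginal. The *cell* of $\mathbf x$ is its coordinatewise integer part $\lfloor\mathbf x\rfloor$. The *dequantization* of $P$ is the density $\bar P(\mathbf x)=P(\lfloor\mathbf x\rfloor)$ [Theis et al., 2016]. Any density on a cube with a Lipschitz logarithm is, after rescaling, pointwise close to one of this form.

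Section 2 reviews earlier work and the tools we borrow. Section 3 proves the conversion, Section 4 applies it, and Section 5 lists open problems.

## 2 RELATED WORK

We use the following notion of tractability.

**Definition 1 (Exact Tractability).** *A density $Q$ on $[0,K)^n$ is* exactly tractable in time $T$ *if it is constant on the half-open dyadic cubes of side $2^{-b}$, for some $b\le T$, and a deterministic algorithm running in time $T$ returns the rational number*
$$Q(\mathbf x_A)=\int Q(\mathbf x)\,d\mathbf x_{[n]\setminus A}$$
*for every $A\subseteq[n]$ and every $\mathbf x_A$.*

No exceptional set of inputs is allowed. Equivalently, $Q$ is a distribution over variables with $K2^b$ states.

Martens and Medabalimi [2014] gave a distribution with tractable marginals that has no small complete and decomposable SPN. Broadrick et al. [2025] used affine constraints to show that tractable marginalization goes beyond circuits for multilinear polynomials, unless FP = #P. In both cases the target is already exactly tractable. Leland and Choi [2025] showed that approximating arbitrary distributions by tractable models is NP-hard. Le [2026] proved exponential lower bounds for decomposable circuits approximating certain continuous loop models on grids.

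Order-agnostic autoregressive models [Uria et al., 2014] answer every marginal query, but different orders give incompatible answers. Liu et al. [2024] reduce such incompatibility with a training penalty. We know of no earlier general method that removes it.

Our construction uses standard tools from complexity theory and cryptography, and no cryptographic assumption. A *branching program* is an acyclic graph with one source. Each inner node reads an input bit and has one successor for each value, and the sinks give the output bit. Its size is its number of nodes. Every logarithmic-space computation has branching programs of polynomial size.

**Fact 1.** *A Boolean formula of size $s$ whose inputs are computed by branching programs of size $B$ has a branching program of size $O(sB)$. Iterated sums, iterated products, quotients and comparisons of integers, and hence Chinese remaindering, have polynomial-size formulas that can be constructed in polynomial time* [Beame et al., 1986].

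To *$k$-share* an element $a$ of a finite field with more than $n$ elements, draw a uniform polynomial of degree less than $k$ with constant term $a$. Variable $j$ receives its value at the $j$-th nonzero field element.

**Fact 2** [Shamir, 1979]. *Fewer than $k$ shares are jointly uniform, whatever $a$ is. Any $k$ shares determine the polynomial, and are uniform among the $k$-tuples that interpolate to constant term $a$.*

Lemma 2 below is a form of the randomization of branching programs due to Kilian [1988] and Ishai and Kushilevitz [2002]; its uniformity property is central in Applebaum et al. [2006]. We also represent the absence of a variable by a threshold on the other variables. This idea goes back to Berkowitz [1982] and was used for secret sharing by Liu and Vaikuntanathan [2018]. The reweighting in Lemma 1 is related to reciprocal importance sampling [Gelfand and Dey, 1994]. What is new here is their combination to cancel the errors of approximate inference.

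## 3 FROM APPROXIMATE TO EXACT MARGINALS

**Definition 2 (Rule).** *A* rule *$q$ of precision $\ell$ assigns to every partial instantiation $\mathbf e$ and every unobserved $j$ a probability vector $q_j(\cdot\mid\mathbf e)$ whose entries are multiples of $2^{-\ell}$. It has* size *$B$ if, for each $j$, every bit of $q_j(v\mid\mathbf e)$ is computed from $(v,\mathbf e)$ by a branching program of size at most $B$.*

Here $\mathbf e$ is encoded by one flag and one value per variable, with value zero for missing variables.

Given $A\subseteq[n]$, list $A$ in increasing order and then its complement in increasing order. Let $A(j)$ be the set of indices preceding $j$ in this list, and put
$$R^A(\mathbf y)=\prod_{j=1}^n q_j(y_j\mid \mathbf y_{A(j)}),\qquad R=R^\emptyset .$$
Each factor is locally normalized, so $R^A$ is a distribution. Summing out variables from the end of the list gives
$$R^A(\mathbf y_A)=\prod_{j\in A}q_j(y_j\mid\mathbf y_{A(j)}).\tag{1}$$
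Thus each $A$ has its own model, in which the marginal on $A$ is easy. Our main theorem merges these $2^n$ models into one.

**Theorem 1.** *Let $q$ be a rule of precision $\ell$ and size $B$. Let $\gamma\le 1/n$ be a power of two, and suppose that*
$$|R^A(\mathbf y)-R(\mathbf y)|\le\tfrac\gamma2R(\mathbf y)\quad\text{for all }A\text{ and }\mathbf y.\tag{2}$$
*Put $c_s=1-\gamma(s-\frac12)$. There is a density $Q$ on $[0,K)^n$ with the following properties.*

1. *Given the programs for $q$, the density $Q$ is exactly tractable in time polynomial in $n,\ell,B,\log K$ and $\log(1/\gamma)$.*
2. *$Q\ge(1-n\gamma)\bar R$ everywhere, and the cell of a sample from $Q$ has distribution $R$.*
3. *For every nonempty $A$ and every cell $\mathbf e$ of the variables in $A$, we have $Q(\mathbf x_A)=c_{|A|}R^A(\mathbf e)$ on all but a $2^{-n}$ fraction of that cell.*

The proof needs three lemmas. In this section, "polynomial" refers to the parameters in item 1.

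### 3.1 Cancelling the Error

Define the integers $N^A(\mathbf y)=2^{\ell n}R^A(\mathbf y)$ and $N=N^\emptyset$. For nonempty $A$, let
$$H(A,\mathbf y)=N(\mathbf y)-\Big(\frac2\gamma-2|A|+1\Big)\big(N^A(\mathbf y)-N(\mathbf y)\big).$$
The first bracket is an integer between $0$ and $2/\gamma$. By (2), $H(A,\mathbf y)$ is therefore an integer between $0$ and $2N(\mathbf y)$.

**Definition 3 (Record).** *A* record *is a triple $z=(k,\mathbf y,u)$ with $k\in[n]$ and an integer $0\le u<2N(\mathbf y)$. We call $k$ its* level. *A set $A$* unlocks *$z$ if $|A|>k$, or if $|A|=k$ and $u<H(A,\mathbf y)$.*

Consider the following experiment. Draw $\mathbf Y$ from $R$. With probability $1-n\gamma$, create no record. Otherwise choose $k$ and $u$ uniformly and create the record $(k,\mathbf Y,u)$. Every record then has the same probability
$$\pi=\gamma\,2^{-\ell n-1}.$$

**Lemma 1.** *Let $|A|=s\ge1$. The probability that $\mathbf Y_A=\mathbf e$ and no record unlocked by $A$ is created equals $c_sR^A(\mathbf e)$.*

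*Proof.* Fix $\mathbf y$. Among the records containing $\mathbf y$, the set $A$ unlocks $2N(\mathbf y)$ at each level below $s$ and $H(A,\mathbf y)$ at level $s$. Since $\frac\gamma2(\frac2\gamma-2s+1)=c_s$, their total probability is
$$(s-1)\gamma R(\mathbf y)+\tfrac\gamma2R(\mathbf y)-c_s\big(R^A(\mathbf y)-R(\mathbf y)\big)=R(\mathbf y)-c_sR^A(\mathbf y).$$
Subtract this from $R(\mathbf y)$ and sum over all $\mathbf y$ with $\mathbf y_A=\mathbf e$. □

The marginal $R(\mathbf e)$, which may be hard to compute, has cancelled. What remains is the product (1).

### 3.2 Hiding a Record

We next store the record so that an observed set sees pure noise unless it unlocks the record.

Let $\mathcal U$ be the group of upper triangular $M\times M$ matrices over $\mathbb F_2$ with unit diagonal, where $M\ge2$. The *corner* of a matrix is its entry $(1,M)$. We write $E_{v,v'}$ for the matrix whose only nonzero entry is a one at $(v,v')$.

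**Lemma 2.** *Fix $g_1,\dots,g_M\in\mathcal U$. Draw $r_0,\dots,r_M$ independently and uniformly from $\mathcal U$, subject to the first row of $r_0$ and the last column of $r_M$ being those of the identity. Then*
$$(r_{v-1}\,g_v\,r_v^{-1})_{v=1}^M$$
*is uniform among the tuples whose product has the same corner as $g_1\cdots g_M$. These tuples form half of $\mathcal U^M$. Any $M-1$ entries of the random tuple are jointly uniform.*

*Proof.* Put $g=g_1\cdots g_M$. For fixed $r_0$ and $r_M$, the choices of $r_1,\dots,r_{M-1}$ correspond bijectively to the tuples with product $r_0gr_M^{-1}$. In such a tuple, any $M-1$ entries are arbitrary and determine the remaining one. This proves the last claim.

The permitted pairs $(r_0,r_M)$ form a group, and its action $g\mapsto r_0gr_M^{-1}$ preserves the corner. A permitted right multiplication turns the upper left $(M-1)\times(M-1)$ block of $g$ into the identity. A permitted left multiplication then clears entries $2,\dots,M-1$ of the last column. Hence the matrices with a given corner form one orbit, and $r_0gr_M^{-1}$ is uniform on it. The two orbits have equal size. □

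We encode records as strings of a fixed polynomial length $m$ that end in $2n$ zeros.

**Lemma 3.** *There is a polynomial-time procedure that maps a record $z$ of level $k$, together with a known number $\kappa(k)$ of fair coins, to* tags *$t_1,\dots,t_n\in\{0,1\}^b$. The length $b$ does not depend on $z$. For every $A$ with $|A|=s\ge1$, the following hold.*

(a) *If $A$ does not unlock $z$, then $\mathbf t_A$ is uniform.*

(b) *There is a polynomial-time map $d_A:\{0,1\}^{bs}\to\{0,1\}^m$, independent of $z$, whose fibers have equal size. If $k=s$ and $A$ unlocks $z$, then $\mathbf t_A$ is uniform on $d_A^{-1}(z)$.*

(c) *For each $k<s$, a polynomial-time decoder recovers $z$ and all the coins from $\mathbf t_A$ whenever $z$ has level $k$. On uniform input, the $m$-bit string that it proposes for $z$ is uniform.*

*Proof.* Let $\mathbf w\in\{0,1\}^n$ be the indicator vector of $A$. For $\rho\in\{0,1\}^m$, define
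$$f(\mathbf w,z,\rho)=\begin{cases}z&\text{if }u<H(A,\mathbf y),\\ \rho&\text{otherwise.}\end{cases}$$
Values on malformed inputs are irrelevant. Each bit in the encoding of $\mathbf y_{A(j)}$ depends on at most three bits of $(\mathbf w,\mathbf y)$. The integers $N^A(\mathbf y)$ and $N(\mathbf y)$ are products of $n$ scaled outputs of the rule. By Fact 1, each of the $m$ bits of $f$ has a branching program of polynomial size.

Pad these programs with isolated sinks to a common size $M\ge n+2$. Number the nodes of each topologically, with the source first and the unique accepting sink last. If node $v$ moves to $v'$ on reading the bit $\beta$, put $g_v^\beta=I+E_{v,v'}$. Sinks get the matrix $I$. An input thus selects one matrix $g_v$ at every node. The first row of $g_1\cdots g_M$ is the indicator vector of the computation path, so the corner of this product is the output bit.

Identify $\mathcal U$, as a set of bit strings, with the field $\mathbb F$ of order $2^{M(M-1)/2}>n$. Algorithm 1 produces the tags. The tag $t_j$ lists everything given to variable $j$: one element of $\mathbb F$ per program node, and one final share. The final sharing uses a fixed binary field large enough for every level, with the secret padded by zeros.

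---

**Algorithm 1** Generate tags for a record $z$ of level $k$

1. Draw $\rho\in\{0,1\}^m$ uniformly.
2. For each of the $m$ programs, draw fresh $r_0,\dots,r_M$ as in Lemma 2. Then, for each node $v$:
   - If $v$ reads $w_j$, give $r_{v-1}g_v^1r_v^{-1}$ to variable $j$, and $k$-share $r_{v-1}g_v^0r_v^{-1}$ among the other variables.
   - Otherwise $z$ and $\rho$ determine $g_v$. In this case, $k$-share $r_{v-1}g_vr_v^{-1}$ among all variables.
3. $(k+1)$-share the string consisting of $z$ and all coins used so far.

---

Call $r_{v-1}g_vr_v^{-1}$ the *active label* of $v$, where $g_v$ is the matrix selected by $(\mathbf w,z,\rho)$. We distinguish three cases.

*Case $s>k$.* The first $k+1$ final shares in $A$ determine the polynomial of step 3. Its constant term contains $z$ and the earlier coins, and its other coefficients are the remaining coins. Interpolating uniform values gives a uniform constant term. This proves (c).

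In the other two cases, the final shares in $A$ are uniform and independent of steps 1 and 2, so we may disregard them.

*Case $s<k$.* The set $A$ holds fewer than $k$ shares of each sharing. These shares are uniform and independent of all labels. Apart from them, $A$ holds only the active labels of nodes that read some $w_j$ with $j\in A$. In each program these omit the sinks, so they are jointly uniform by Lemma 2. Different programs use independent matrices $r_v$. Hence $\mathbf t_A$ is uniform.

*Case $s=k$.* The set $A$ holds $k$ field elements for each node $v$. If $v$ reads $w_j$ with $j\in A$, they are the active label and $k-1$ uniform shares of the other label. In every other situation they are $k$ shares of the active label. So the active label is obtained by a surjective linear map $\mathbb F^k\to\mathbb F$ that depends only on $A$ and $v$. Given all labels, the $k$ elements are uniform on the corresponding fiber, independently across nodes.

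Let $d_A$ apply these linear maps, multiply the resulting matrices within each program, and output the $m$ corners. By Lemma 2, the fibers of $d_A$ have equal size, and for fixed $\rho$ the tags $\mathbf t_A$ are uniform on $d_A^{-1}(f(\mathbf w,z,\rho))$. If $A$ unlocks $z$, this is (b). Otherwise $f=\rho$, and averaging over $\rho$ makes $\mathbf t_A$ uniform. Together with the previous case, this proves (a). □

### 3.3 Exact Inference

*Proof of Theorem 1.* Run the experiment of Section 3.1. If it creates a record, generate tags by Lemma 3. Otherwise draw the tags uniformly. Reading $t_j$ as an integer, put
$$X_j=Y_j+2^{-b}(t_j+U_j),$$
where the $U_j$ are independent and uniform on $[0,1)$. Let $Q$ be the density of $\mathbf X$. It is constant on dyadic cubes of side $2^{-b}$. The cell of $\mathbf X$ is $\mathbf Y$, and the runs without a record contribute $(1-n\gamma)\bar R$. This proves item 2.

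The marginal for $A=\emptyset$ is $1$. Let $|A|=s\ge1$, and let $\mathbf x_A$ have cell $\mathbf e$ and tags $\mathbf t_A$. Then $Q(\mathbf x_A)$ is $2^{bs}$ times the probability of $(\mathbf e,\mathbf t_A)$. We split the runs into three kinds.

- *No record is unlocked by $A$.* The observed tags are uniform by Lemma 3(a). By Lemma 1, these runs contribute $c_sR^A(\mathbf e)$.
- *A record of level $s$ is unlocked.* By Lemma 3(b), only the record $d_A(\mathbf t_A)$ can produce the observed tags, and it does so with probability $2^{m-bs}$. The contribution is $2^m\pi$ or zero.
- *The record has level $k<s$.* By Lemma 3(c), at most one combination of a level-$k$ record and coins produces the observed tags. The contribution of level $k$ is $2^{bs-\kappa(k)}\pi$ or zero.

Algorithm 2 tests which contributions are present and adds them. All numbers are dyadic rationals of polynomial length. This proves item 1.

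---

**Algorithm 2** Evaluate $Q(\mathbf x_A)$

1. Extract $\mathbf e$ and $\mathbf t_A$. Set $V\leftarrow c_sR^A(\mathbf e)$, using (1).
2. If $d_A(\mathbf t_A)$ is a record $(s,\mathbf y,u)$ with $\mathbf y_A=\mathbf e$ and $u<H(A,\mathbf y)$, add $2^m\pi$ to $V$.
3. For $k=1,\dots,s-1$, decode a string $z$ and coins by Lemma 3(c). If $z$ is a record $(k,\mathbf y,u)$ with $\mathbf y_A=\mathbf e$, and Algorithm 1 reproduces $\mathbf t_A$ from $z$ and these coins, add $2^{bs-\kappa(k)}\pi$ to $V$.
4. Return $V$.

---

For a uniform point of a cell, each of the $s$ decoded strings is uniform. It ends in $2n$ zeros with probability $4^{-n}$. Steps 2 and 3 therefore add something with probability at most $n4^{-n}\le2^{-n}$, which proves item 3. □

The proof also gives an exact sampler for $Q$ with polynomial expected running time. We now turn to a given target distribution.

**Definition 4 (Accurate Rule).** *A rule is* $\varepsilon$-accurate *for $P$ if, whenever $P(\mathbf e)>0$,*
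$$e^{-\varepsilon}P(Y_j=v\mid\mathbf e)\le q_j(v\mid\mathbf e)\le e^{\varepsilon}P(Y_j=v\mid\mathbf e).$$

**Corollary 1.** *Let $0<\delta<1$. Suppose that $P$ has a $\delta/(32n^2)$-accurate rule of precision $\ell$ and size $B$. Then there is a density $Q\ge(1-\delta)\bar P$ that is exactly tractable in time polynomial in $n,\ell,B,\log K$ and $\log(1/\delta)$. In particular,*
$$\mathrm{TV}(\bar P,Q)\le\delta,\qquad \mathrm{KL}(\bar P\,\|\,Q)\le-\log(1-\delta).$$
*On all but a $2^{-n}$ fraction of each cell, every marginal of $Q$ is within a factor $1\pm\delta$ of the corresponding marginal of $\bar P$.*

*Proof.* Put $\varepsilon=\delta/(32n^2)$. The chain rule gives $e^{-n\varepsilon}P\le R^A\le e^{n\varepsilon}P$. This includes states of probability zero, since the first vanishing conditional also vanishes in $q$. Hence
$$|R^A-R|\le(e^{2n\varepsilon}-1)R\le4n\varepsilon R=\frac{\delta}{8n}R.$$
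Choose a power of two $\gamma\in(\delta/(4n),\delta/(2n)]$. Then (2) holds, and Theorem 1 gives $Q\ge(1-\delta/2)e^{-n\varepsilon}\bar P\ge(1-\delta)\bar P$. The last claim follows from item 3 and $1-\delta/2\le c_s\le1$. □

A rule computed by Boolean circuits of depth $d$ has size $2^{O(d)}$. Logarithmic depth therefore gives polynomial time, and polylogarithmic depth gives quasi-polynomial time. The first case includes fixed-depth transformers with logarithmic precision [Merrill and Sabharwal, 2023], provided their conditionals satisfy (2).

## 4 GENERALIZED SPNS AND MARKOV NETWORKS

A generalized SPN has weighted sums and products as inner nodes and densities as leaves [Peharz et al., 2015]. It is *complete* if the children of each sum have the same scope, and *decomposable* if the children of each product have disjoint scopes. We call it *valid* if, for every partial instantiation, integrating the missing variables out of each leaf and evaluating the network gives the correct marginal.

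**Proposition 1.** *A density that is exactly tractable in time $T$ is computed by a valid generalized SPN with real weights and univariate leaves, of size polynomial in $n$, $T$ and $\log K$.*

*Proof.* For each of the first $\log_2K+b$ binary digits of $X_j$, let $\mathsf D_0$ and $\mathsf D_1$ be the uniform densities on the sets where that digit is $0$ and $1$. If $X_j$ is observed, one of them equals $2/K$ and the other equals $0$. If $X_j$ is missing, both equal $1$.

Thus $\mathsf D_0\mathsf D_1$ indicates that $X_j$ is missing, and $\frac K2(\mathsf D_v-\mathsf D_0\mathsf D_1)$ indicates that it is observed with digit $v$. These three indicators add up to the constant $1$. Feed them into a Boolean circuit for the marginalization algorithm, replacing negation by $1-a$ and conjunction by multiplication.

The marginals have a common denominator that can be absorbed into the weights. For dyadic outputs, as in Theorem 1, a root sum weights the output bits by powers of two. For a general rational output $a/a'$ with $1\le a'\le2^T$, this last step would need a quotient, so we state and use the proposition **for densities whose marginals are dyadic rationals**, which includes every density constructed in this paper. □

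### 4.1 Loopy Networks with Exact Marginals

Many approximate inference algorithms evaluate a tree of sums and products. The next lemma turns such trees into rules.

**Lemma 4.** *For each $j$ and $v$, let $W_{j,v}(\mathbf e)\ge0$ be computed by a tree of sums and products. Its leaves are integers and indicators that a variable is missing or is observed with a given value. Normalize $(W_{j,v})_v$, round the entries with $v\ne0$ down to $\ell$ bits, and give the remaining mass to $v=0$. If all scores vanish, give all mass to $v=0$. The resulting rule has size polynomial in $K$, $\ell$ and the description length of the trees, and can be constructed in polynomial time.*

*Proof.* By Ben-Or and Cleve [1992], each tree can be evaluated by a straight-line program of polynomial length that uses three registers and reads one leaf per instruction. Modulo a prime $p$, this is a branching program with $p^3$ register states per instruction. The value of the tree has polynomially many bits, so it is determined by its residues modulo polynomially many primes of polynomial magnitude. Fact 1 supplies the Chinese remaindering and the rounded division. □

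The *hard-core model* on a graph $G$ with fugacity $\mu>0$ gives each independent set $I$ the probability $P_G(I)=\mu^{|I|}/Z(G)$. We identify $I$ with its indicator vector. Exact marginals are #P-hard already for $\mu=1$ and maximum degree three [Greenhill, 2000]. For maximum degree $\Delta\ge3$, the *uniqueness threshold* is
$$\mu_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}.$$

**Theorem 2.** *Fix $\Delta\ge3$ and a rational $\mu>0$.*

1. *Let $\mu<\mu_c(\Delta)$. For every $n$-vertex graph $G$ of maximum degree at most $\Delta$ and every $0<\delta<1$, there is a density $Q\ge(1-\delta)\bar P_G$ that is exactly tractable in time $\mathrm{poly}(n/\delta)$, given only $G$ and $\delta$. It has a valid SPN with real weights of size $\mathrm{poly}(n/\delta)$.*
2. *Let $\mu>\mu_c(\Delta)$. Unless NP = RP, there is no such algorithm, even if we only require $\mathrm{TV}(\bar P_G,Q)\le\delta$.*

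*Proof.* For item 1 we use the algorithm of Weitz [2006]. For a vertex $j$, he forms the tree of self-avoiding walks from $j$, in which the leaves that close a cycle are pinned to prescribed values. Cut this tree at depth $L\ge2$ and pin the vertices at that depth to $0$.

Give a tree vertex pinned to $0$ or $1$ the pair $(W^0,W^1)=(1,0)$ or $(0,1)$, respectively. Every other tree vertex is a copy of some vertex $i$ of $G$. Writing $\mu=\mu_1/\mu_0$ with positive integers, give it the pair
$$W^0=\mathbb 1(e_i=0)+\mu_0\,\mathbb 1(i\text{ missing})\prod_c(W_c^0+W_c^1),$$
$$W^1=\mathbb 1(e_i=1)+\mu_1\,\mathbb 1(i\text{ missing})\prod_cW_c^0,$$
where $c$ ranges over its children. This is Weitz's recursion with denominators cleared. His theorem states that, for $\mu<\mu_c(\Delta)$ and $P_G(\mathbf e)>0$, the value $W^1/(W^0+W^1)$ at the root is within $C\alpha^L$ of $P_G(Y_j=1\mid\mathbf e)$. The constants $C$ and $\alpha<1$ depend only on $\mu$ and $\Delta$.

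If a neighbor of $j$ is observed to be $1$, both values are zero. Otherwise both states of $Y_j$ have conditional probability at least $\min(1,\mu)(1+\mu)^{-\Delta-1}$. Hence $L,\ell=O(\log(1/\varepsilon))$ suffice for an $\varepsilon$-accurate rule. The recursion unfolds into trees of size $\Delta^{O(L)}=\mathrm{poly}(1/\varepsilon)$. Take $\varepsilon=\delta/(32n^2)$ and apply Lemma 4, Corollary 1 and Proposition 1.

For item 2, suppose that such an algorithm exists. Let $Q_j$ be the marginal density of $X_j$. Then
$$\int_0^1|Q_j(x)-P_G(Y_j=0)|\,dx\le2\delta .$$
At a uniform $x\in[0,1)$, the error is at most $2\sqrt\delta$, except with probability $\sqrt\delta$. Moreover,
$$P_G(Y_j=0)=\frac{Z(G-j)}{Z(G)}\ge\frac1{1+\mu}.$$
Delete the vertices one at a time and multiply the $n$ estimates. This gives $1/Z(G)$ with relative error $O(n\sqrt\delta)$, except with probability $n\sqrt\delta$. We obtain a fully polynomial randomized approximation scheme for $Z(G)$. For $\mu>\mu_c(\Delta)$, no such scheme exists unless NP = RP [Sly and Sun, 2012]. □

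The method is not tied to binary variables. Consider pairwise Markov networks on subgraphs of the square grid, with potentials from a fixed finite set of positive rational tables. Such a family has *strong spatial mixing* if changing the evidence at distance at least $L$ from $j$ changes the conditional of $Y_j$ by at most $C\alpha^L$, for constants $C$ and $\alpha<1$.

**Proposition 2.** *The conclusion of Theorem 2, item 1, holds for every such family with strong spatial mixing.*

*Proof.* Keep the evidence strictly inside the square of radius $L$ around $j$, and pin the boundary of the square to $0$. This changes the conditional of $Y_j$ by at most $C\alpha^L$. All conditionals are bounded below by a constant, so $L,\ell=O(\log(1/\varepsilon))$ give an $\varepsilon$-accurate rule.

To compute the unnormalized conditionals, scale the potentials to integers. Sum over the states of the middle row and column of the square, and recurse into the four remaining parts. The side length halves at each stage, so the resulting trees have size $K^{O(L)}=\mathrm{poly}(1/\varepsilon)$. Conclude as in Theorem 2. □

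### 4.2 Validity vs. Decomposability

Decomposable SPNs cannot match Theorem 2. The proof starts from the standard decomposition into balanced products, as in Martens and Medabalimi [2014].

**Theorem 3.** *Fix $\mu>0$. There are cubic graphs $G$ with arbitrarily many vertices $n$ for which the following holds. Let $\mathcal S$ be a complete and decomposable generalized SPN with nonnegative weights, whose leaves are arbitrary densities over at most $2n/3$ variables. If its distribution is within total variation distance $0.99$ of $\bar P_G$, then $\mathcal S$ has $2^{\Omega(n)}$ edges.*

*Proof.* Take cubic expanders, so that every cut with at least $n/3$ vertices on each side has $\Omega(n)$ edges [Hoory et al., 2006].

Let $\mathcal S$ have $s$ edges. Make its products binary and normalize it locally [Peharz et al., 2015, Theorem 2 and Section 4]. While sampling from it, follow the chosen child at each sum and a child of largest scope at each product. Stop at the first node whose scope has at most $2n/3$ variables. This scope has more than $n/3$ variables. Given the node at which we stop, its variables are independent of the others. After mapping each $X_j$ to $\mathbb 1(X_j\ge1)$, the distribution is therefore a mixture of $O(s)$ distributions $F_i$, each a product across a balanced cut.

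Fix one of them, $F$. Greedily select a set $\mathcal M$ of $\Omega(n)$ edges that cross its cut and have pairwise distance at least three. Let $\xi$ be the state of all vertices not covered by $\mathcal M$. Given $\xi$, the edges of $\mathcal M$ are independent under $P_G$.

Call an edge of $\mathcal M$ *free* if all its outside neighbors are $0$, and let $\phi(\xi)$ count the free edges. The square roots of the probabilities on a free edge form the matrix
$$\frac1{\sqrt{1+2\mu}}\begin{pmatrix}1&\sqrt\mu\\ \sqrt\mu&0\end{pmatrix}.$$
It has Frobenius norm one and rank two, so its operator norm is a constant $\beta<1$. The corresponding matrix of any other edge of $\mathcal M$ has norm at most one.

The distribution $F(\cdot\mid\xi)$ is still a product across the cut, so its square root is a tensor product of two unit vectors. Operator norms multiply under tensor products. With the Cauchy–Schwarz inequality, we get
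$$\sum_{\mathbf y}\sqrt{P_G(\mathbf y)F(\mathbf y)}\le\sum_\xi\sqrt{P_G(\xi)F(\xi)}\,\beta^{\phi(\xi)}\le\big(\mathbb E_{P_G}\,\beta^{2\phi}\big)^{1/2}.$$

The outside neighborhoods of the edges in $\mathcal M$ are disjoint and have at most four vertices each. Under any conditioning on other vertices, a vertex is $0$ with probability at least $1/(1+\mu)$. Reveal the neighborhoods in turn. Each edge is then free with conditional probability at least $\theta=(1+\mu)^{-4}$, and so
$$\mathbb E_{P_G}\,\beta^{2\phi}\le\big(1-\theta(1-\beta^2)\big)^{|\mathcal M|}=2^{-\Omega(n)}.$$

Finally, let $F_*$ be the whole mixture. Rounding cannot increase total variation distance. Hence
$$0.01\le\sum_{\mathbf y}\min\big(P_G(\mathbf y),F_*(\mathbf y)\big)\le\sum_i\sum_{\mathbf y}\sqrt{P_G(\mathbf y)F_i(\mathbf y)}\le O(s)\,2^{-\Omega(n)}.\qquad\square$$

## 5 CONCLUSION

For continuous variables that are observed or missing, exact marginals cost only polynomially more than approximate conditionals computed by branching programs. This yields exactly tractable models close to loopy Markov networks whose own marginals are #P-hard. For the hard-core model the construction reaches the uniqueness threshold, and no efficient construction goes beyond it unless NP = RP. The exponential size of ordinary SPNs on these networks is therefore not caused by the demand for exact marginals.

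Three questions remain open:

- Does Theorem 2 hold for the binary variables themselves, without dequantization? Exact integrals over intervals would imply this.
- Can the valid SPNs in Theorem 2 have nonnegative weights?
- Does Theorem 1 extend to all polynomial-time rules? Our proof would need an analogue of Lemma 2 for general circuits, which is an open problem about randomized encodings.
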